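# Gromov-Wasserstein Distances between Gaussian Distributions beyond the Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit bounds on the Gromov-Wasserstein distance between Gaussian distributions are known when squared Euclidean distances are compared through a squared loss. They single out the linear plan which matches principal components. In this paper, we ask whether this plan owes its role to that choice of cost. We consider the ground cost $\|x-x'\|^q$ with a loss of order $p$, which includes the original distance $q=1$. For all $p>1$ and $q>0$, we show that the same plan is optimal among all transport plans, up to a factor independent of the dimensions and of the covariance matrices. This determines the distance, up to such a factor, as an explicit function of the two spectra. We also show that the plan is exactly optimal among Gaussian plans, for general monotone ground costs.

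## 1 Introduction

Optimal transport problems rarely have explicit solutions, and the formula for the 2-Wasserstein distance between Gaussian measures [4] is one of the most useful exceptions. When two measures live in different spaces, or are only known up to an isometry, they are compared instead through the Gromov-Wasserstein distance of Mémoli [9], which measures how much a coupling distorts pairwise distances. Given $\mu$ on $\mathbb R^m$, $\nu$ on $\mathbb R^n$, and exponents $1\le p<\infty$ and $q>0$, we set, as in [11],

$$
GW_{p,q}^p(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}J(\pi),\qquad J(\pi)=\iint\big|\,\|x-x'\|^q-\|y-y'\|^q\big|^p\,d\pi(x,y)\,d\pi(x',y'), \tag{GW}
$$

where $\Pi(\mu,\nu)$ is the set of couplings, or transport plans. Up to a factor $1/2$, the distance of [9] is the case $q=1$. We write $GGW_{p,q}$ for the same quantity when $\pi$ is required to be Gaussian.

Let $\mu=\mathcal N(m_0,\Sigma_0)$ and $\nu=\mathcal N(m_1,\Sigma_1)$. Let $(\alpha_i)$ and $(\beta_i)$ be the eigenvalues of $\Sigma_0$ and $\Sigma_1$ in non-increasing order, and let $(u_i)$ and $(v_i)$ be corresponding orthonormal eigenbases. We call *PCA plan*, and denote by $\pi^*$, the law of

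$$
X=m_0+\sum_{i\le m}\sqrt{\alpha_i}\,Z_iu_i,\qquad Y=m_1+\sum_{i\le n}\sqrt{\beta_i}\,Z_iv_i, \tag{1.1}
$$

where the $Z_i$ are independent standard Gaussian variables. All choices of eigenbases give the same cost.

For $p=q=2$, Delon, Desolneux and Salmona [3], extending a result of Vayer [13], proved that $\pi^*$ is the best Gaussian plan. They also gave a lower bound which implies $GGW_{2,2}\le\sqrt2\,GW_{2,2}$. Huang, Sun and Yang [6] extended the restricted solution to elliptical laws. They also showed that, for non-degenerate marginals, $\pi^*$ solves the unrestricted problem only if $m=n$ and the spectra are proportional. Variants with the inner product as ground cost are studied in [2, 3, 8], and the case $p=q=2$ is solved for spheres in [1].

All these results expand the square in $J(\pi)$, which turns the cost into a function of finitely many moments of $\pi$. No such expansion exists for $q=1$. General lower bounds based on distributions of distances are available [1, 9], but to our knowledge neither the best Gaussian plan nor the order of magnitude of $GW_{2,1}$ between two arbitrary Gaussian measures is known. Is the link with principal components, then, an accident of the quadratic cost?

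We show that it is not. Our main result is that, for every $p>1$ and $q>0$,

$$
GW_{p,q}(\mu,\nu)\le J(\pi^*)^{1/p}\le C_{p,q}\,GW_{p,q}(\mu,\nu) \tag{1.2}
$$

for all Gaussian measures in all dimensions. The difficulty is that a non-Gaussian plan might concentrate its distortion where it is cheap: on distant pairs if $q<2$, and on close pairs if $q>2$. Moreover, the value is not a rescaling of the quadratic one. Adding a direction of variance $\varepsilon$ to $\mathcal N(0,1)$ moves it by a distance of order $\varepsilon$ for $GW_{2,2}$, but of order $\varepsilon^{3/4}$ for $GW_{2,1}$.

In Section 2, we bound the cost of $\pi^*$ by an explicit function of the spectra. In Section 3, we prove a matching lower bound for every plan. In Section 4, we solve the Gaussian-restricted problem exactly, building on an observation of Schechtman, Schlumprecht and Zinn [10] about ellipsoids. Section 5 combines these results and treats particular cases.

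## Notations

- $\mu$ and $\nu$ are the Gaussian measures above, possibly degenerate. The vectors $\alpha,\beta$ are padded with zeros to length $d=m+n$.
- $\delta=\alpha-\beta$, $\sigma=\alpha+\beta$ and $T=\sum_i\sigma_i=\operatorname{tr}\Sigma_0+\operatorname{tr}\Sigma_1$. We exclude the trivial case $T=0$.
- Quotients and positive parts of vectors are taken coordinatewise. The Euclidean, Frobenius and $L^r$ norms are $\|\cdot\|$, $\|\cdot\|_{\mathcal F}$ and $\|\cdot\|_r$.
- $N(x)=|\sum_ix_i|+\|x\|$. If $x$ has non-negative entries, $F_x(t)=\prod_i(1+tx_i)^{-1/2}$.
- $\lambda=p(1-q/2)$, and $p'$ is the conjugate exponent of $p$.
- Given a plan $\pi$, the pairs $U=(X,Y)$ and $U'=(X',Y')$ are independent with law $\pi$. We set $a=\|X-X'\|^2$ and $b=\|Y-Y'\|^2$.
- $Z$ is a standard Gaussian vector of $\mathbb R^d$.
- $A\lesssim B$ means $A\le CB$, where $C$ **depends only on $p$ and $q$**. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

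## 2 A spectral expression for the cost of the PCA plan

We define $SGW_{p,q}(\mu,\nu)$ by

$$
SGW_{p,q}^p(\mu,\nu)=
\begin{cases}
T^{-\lambda}\,N(\delta)^p&\text{if }q\ge2,\\[2mm]
\displaystyle\int_0^\infty t^{\lambda-1}F_\sigma(t)\,N\Big(\frac{\delta}{1+t\sigma}\Big)^pdt&\text{if }0<q<2.
\end{cases} \tag{SGW}
$$

**Proposition 2.1.** *For $p\ge1$ and $q>0$, we have $J(\pi^*)\lesssim SGW^p_{p,q}(\mu,\nu)$.*

The proof uses two lemmas. The first is elementary and is proved in the Appendix (Section 7). The second is a standard consequence of hypercontractivity.

**Lemma 2.1.** *For real numbers $a,b\ge0$, not both zero,*

$$
|a^{q/2}-b^{q/2}|^p\asymp|a-b|^p(a+b)^{-\lambda}. \tag{2.1}
$$

*If $q<2$, we also have*

$$
|a^{q/2}-b^{q/2}|^p\asymp\int_0^\infty t^{\lambda-p-1}|e^{-ta}-e^{-tb}|^p\,dt. \tag{2.2}
$$

**Lemma 2.2 (see [7, Chapter 5]).** *For $1\le r<\infty$ there is a constant $c_r$, depending only on $r$, such that $c_r^{-1}\|P\|_2\le\|P\|_r\le c_r\|P\|_2$ for every polynomial $P$ of degree at most $2$ in a Gaussian vector.*

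*Proof of Proposition 2.1.* We have $\mathbb E(\sum x_iZ_i^2)^2=(\sum x_i)^2+2\|x\|^2$. By Lemma 2.2, the $L^r$ norm of $\sum x_iZ_i^2$ is therefore comparable to $N(x)$.

Under $\pi^*$, the pair $(a,b)$ has the law of $(2\sum\alpha_iZ_i^2,\,2\sum\beta_iZ_i^2)$. By (2.1),

$$
J(\pi^*)\asymp\mathbb E\Big[\big|\textstyle\sum\delta_iZ_i^2\big|^p\big(\sum\sigma_iZ_i^2\big)^{-\lambda}\Big].
$$

If $q\ge2$, then $-\lambda\ge0$, and the claim follows from Cauchy-Schwarz and $N(\sigma)\le2T$.

If $q<2$, then $s^{-\lambda}$ is a constant multiple of $\int_0^\infty t^{\lambda-1}e^{-ts/2}dt$. It remains to note that, by rescaling each coordinate,

$$
\mathbb E\Big[\Big|\sum_i\delta_iZ_i^2\Big|^pe^{-\frac t2\sum_i\sigma_iZ_i^2}\Big]=F_\sigma(t)\,\mathbb E\Big|\sum_i\frac{\delta_iZ_i^2}{1+t\sigma_i}\Big|^p\asymp F_\sigma(t)\,N\Big(\frac\delta{1+t\sigma}\Big)^p.\qquad\square
$$

## 3 A lower bound for the general problem

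We now show that no plan, Gaussian or not, does substantially better.

**Theorem 3.1.** *Let $p>1$ and $q>0$. For every $\pi\in\Pi(\mu,\nu)$,*

$$
J(\pi)\gtrsim SGW^p_{p,q}(\mu,\nu).
$$

The proof rests on two lemmas, both proved in the Appendix. For $t>0$, we set

$$
H_\pi(t)=\mathbb E|e^{-ta}-e^{-tb}|^p,\qquad g(t)=\frac{\alpha}{1+t\alpha}-\frac{\beta}{1+t\beta}=\frac{\delta}{(1+t\alpha)(1+t\beta)}.
$$

The vector $\alpha/(1+t\alpha)$ is the covariance spectrum of $\mu$ seen through a Gaussian window of width $t^{-1/2}$. The first lemma says that a plan can nearly preserve distances at this scale only if the two windowed spectra are close.

**Lemma 3.1.** *Let $p>1$ and $K=256^p$. For every $\pi\in\Pi(\mu,\nu)$ and $t>0$,*

$$
t^p\,F_\sigma(Kt)\,N(g(t))^p\lesssim H_\pi(t/32).
$$

The second says that the distortion of squared distances cannot be concentrated on close pairs.

**Lemma 3.2.** *Let $p>1$. There is $\varepsilon>0$, depending only on $p$, such that for every $\pi\in\Pi(\mu,\nu)$,*

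$$
\mathbb E|a-b|^p\le2\,\mathbb E\big[|a-b|^p\,\mathbf 1_{a+b>\varepsilon T}\big].
$$

The dimension will enter the estimates only through $r(t)=\sum_i t\sigma_i/(1+t\sigma_i)$, and it can be removed as follows. Since $1+x\ge2^x$ on $[0,1]$, we have $F_\sigma(2s)\le2^{-r(s)/2}F_\sigma(s)$. As $r$ is non-decreasing,

$$
(1+r(t))^pF_\sigma(2s)\lesssim F_\sigma(s)\qquad\text{for all }s\ge t. \tag{3.1}
$$

*Proof of Theorem 3.1.* Suppose first that $q\ge2$. Since $H_\pi(t)\le t^p\,\mathbb E|a-b|^p$, letting $t\to0$ in Lemma 3.1 gives $N(\delta)^p\lesssim\mathbb E|a-b|^p$. As $-\lambda\ge0$, equation (2.1) and Lemma 3.2 yield

$$
J(\pi)\gtrsim(\varepsilon T)^{-\lambda}\,\mathbb E\big[|a-b|^p\mathbf 1_{a+b>\varepsilon T}\big]\gtrsim T^{-\lambda}N(\delta)^p.
$$

Suppose now that $q<2$, so that $0<\lambda<p$. Let $\|\cdot\|_*$ be the norm of $L^p((0,\infty),t^{\lambda-1}dt)$, and let $G(t)=F_\sigma(Kt)^{1/p}N(g(t))$. By Lemma 3.1 and (2.2),

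$$
\|G\|_*^p\lesssim\int_0^\infty t^{\lambda-p-1}H_\pi(t/32)\,dt\lesssim J(\pi). \tag{3.2}
$$

We have to pass from $g$ to the vector $h(t)=\delta/(1+t\sigma)$ which appears in (SGW). We use

$$
1+t\sigma_i\le(1+t\alpha_i)(1+t\beta_i)\le(1+t\sigma_i)^2. \tag{3.3}
$$

First, $|h_i(t)|=\int_0^1|\delta_i|(1+st\sigma_i)^{-2}ds\le\int_0^1|g_i(st)|\,ds$. Hence

$$
\|h(2Kt)\|\le\|h(t)\|\le\int_0^1\|g(st)\|\,ds.
$$

Second, $g_i(t)=\rho_i\,h_i(2Kt)$, where by (3.3)

$$
\frac1{1+t\sigma_i}\le\rho_i\le\frac{1+2Kt\sigma_i}{1+t\sigma_i},\qquad\text{so that}\qquad|\rho_i-1|\le\frac{2Kt\sigma_i}{1+t\sigma_i}.
$$

Hence $|\sum_ih_i(2Kt)|\le|\sum_ig_i(t)|+2Kr(t)\|h(2Kt)\|$. Together, the two bounds give

$$
N(h(2Kt))\lesssim(1+r(t))\Big(N(g(t))+\int_0^1N(g(st))\,ds\Big).
$$

Using (3.1) and the fact that $F_\sigma$ is non-increasing, we obtain

$$
F_\sigma(2Kt)^{1/p}N(h(2Kt))\lesssim G(t)+\int_0^1G(st)\,ds.
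$$

The left-hand side has $\|\cdot\|_*$-norm equal to $(2K)^{-\lambda/p}SGW_{p,q}$. Moreover $\|G(s\,\cdot)\|_*=s^{-\lambda/p}\|G\|_*$ and $\int_0^1s^{-\lambda/p}ds=2/q$. Minkowski's inequality gives $SGW_{p,q}\lesssim\|G\|_*$, and (3.2) concludes the proof. $\square$

## 4 The problem over Gaussian transport plans

Among Gaussian plans no constant is lost, and the ground cost need not be a power.

**Theorem 4.1.** *Let $p\ge1$, and let $f:[0,\infty)\to\mathbb R$ be continuous and monotone, with at most polynomial growth. The PCA plans minimize*

$$
\mathbb E\,\big|f(\|X-X'\|)-f(\|Y-Y'\|)\big|^p
$$

*over the Gaussian plans of $\Pi(\mu,\nu)$. If $p>1$ and $f$ is strictly monotone, they are the only minimizers. In particular,*

$$
GGW_{p,q}(\mu,\nu)=2^{q/2}\,\Big\|\Big(\sum_i\alpha_iZ_i^2\Big)^{q/2}-\Big(\sum_i\beta_iZ_i^2\Big)^{q/2}\Big\|_p. \tag{GGW}
$$

The moment computation of [3] is replaced by a comparison of joint laws.

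**Lemma 4.1.** *Let $A,B$ be positive semi-definite matrices of size $d$, with non-increasing eigenvalues $\alpha$ and $\beta$. For all real $s,t$,*

$$
\mathbb P\big(Z^TAZ>s,\ Z^TBZ>t\big)\le\mathbb P\Big(\sum_i\alpha_iZ_i^2>s,\ \sum_i\beta_iZ_i^2>t\Big).
$$

The main step of this lemma is that extremal positions have common axes, and we claim no novelty for it. Schechtman, Schlumprecht and Zinn [10] established it, by a variational argument, for the rotation *minimizing* the measure of the intersection of two centered ellipsoids. Since we need the maximum and the order of the axes, a complete proof is given in the Appendix.

*Proof of Theorem 4.1.* Changing the sign of $f$ and adding a constant, we may assume that $f$ is non-decreasing and $f(0)=0$.

A Gaussian plan is the law of $(m_0+L_0Z,\,m_1+L_1Z)$, where $L_0L_0^T=\Sigma_0$ and $L_1L_1^T=\Sigma_1$. The matrices $A=L_0^TL_0$ and $B=L_1^TL_1$ have eigenvalues $\alpha$ and $\beta$. The pair $(X-X',Y-Y')$ has the law of $\sqrt2\,(L_0Z,L_1Z)$, so the cost is $\mathbb E|\xi-\zeta|^p$, with

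$$
\xi=f\big(\sqrt{2Z^TAZ}\big),\qquad\zeta=f\big(\sqrt{2Z^TBZ}\big).
$$

For $x,y\ge0$, we have

$$
|x-y|^p=x^p+y^p-p(p-1)\int_0^x\!\!\int_0^y|s-t|^{p-2}\,dt\,ds\qquad(p>1),
$$

$$
|x-y|=x+y-2\int_0^\infty\mathbf 1_{x>s}\mathbf 1_{y>s}\,ds.
$$

The cost is therefore a term fixed by the marginals, minus the integral of $\mathbb P(\xi>s,\zeta>t)$ against a positive measure on $[0,\infty)^2$. Each event $\{\xi>s\}$ has the form $\{Z^TAZ>s'\}$, where $s'\in[0,\infty]$ depends only on $s$ and $f$, and likewise for $\zeta$. By Lemma 4.1, the choice $A=\operatorname{diag}(\alpha)$, $B=\operatorname{diag}(\beta)$ maximizes all these probabilities at once. This is the choice (1.1).

Now let $p>1$, let $f$ be strictly increasing, and consider any minimizer. Its function $\mathbb P(\xi>s,\zeta>t)$ agrees with that of $\pi^*$ almost everywhere on $[0,\infty)^2$, hence everywhere on that set by right-continuity. The marginals also agree, and $f$ is injective. Thus $(Z^TAZ,Z^TBZ)$ has the same law as $(\sum\alpha_iZ_i^2,\sum\beta_iZ_i^2)$.

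Comparing covariances gives $\operatorname{tr}(AB)=\sum\alpha_i\beta_i$. By [12], this equality holds only if there is an orthonormal basis $(e_i)$ with $Ae_i=\alpha_ie_i$ and $Be_i=\beta_ie_i$. For $\alpha_i>0$, the vectors $L_0e_i/\sqrt{\alpha_i}$ are then orthonormal eigenvectors of $\Sigma_0$, and $L_0e_i=0$ otherwise. The same holds for $L_1$, so the plan has the form (1.1). $\square$

**Link with the linear Gromov-Monge problem.** An affine map sending $\mu$ to $\nu$ induces a Gaussian plan. If $\operatorname{rk}\Sigma_0\ge\operatorname{rk}\Sigma_1$, then $\pi^*$ is itself induced by such a map. The map found in [3, 13] for $p=q=2$ is thus the best affine map for all the costs of Theorem 4.1.

## 5 Comparison of the bounds and particular cases

### 5.1 A dimension-free comparison

**Theorem 5.1.** *For every $p>1$ and $q>0$, there is a constant $C_{p,q}$ such that all Gaussian measures $\mu,\nu$, in all dimensions, satisfy*

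$$
GW_{p,q}(\mu,\nu)\le GGW_{p,q}(\mu,\nu)=J(\pi^*)^{1/p}\le C_{p,q}\,GW_{p,q}(\mu,\nu).
$$

*Moreover, $GW_{p,q}(\mu,\nu)\asymp SGW_{p,q}(\mu,\nu)$.*

*Proof.* Theorem 3.1, Theorem 4.1 and Proposition 2.1 give

$$
SGW_{p,q}\lesssim GW_{p,q}\le GGW_{p,q}=J(\pi^*)^{1/p}\lesssim SGW_{p,q}.\qquad\square
$$

Using one infinite sequence $(Z_i)$ for all dimensions in (GGW), we obtain the following consequence.

**Corollary 5.1.** *Let $p>1$ and $q>0$. Endow the Gaussian measures of all dimensions, taken up to isometry, with $GW_{p,q}$. Then $\mu\mapsto(2\sum_i\alpha_iZ_i^2)^{q/2}$ is a bi-Lipschitz embedding into $L^p$. In particular, for $GW_{2,1}$ they admit a bi-Lipschitz embedding into a Hilbert space.*

### 5.2 Case of spread spectra

When no direction carries too much of the variance, the integral in (SGW) can be dispensed with.

**Proposition 5.1.** *Let $p>1$. If $q\ge2$, or if $\alpha_1+\beta_1\le T/(4p)$, then*

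$$
GW_{p,q}(\mu,\nu)\asymp(\operatorname{tr}\Sigma_0+\operatorname{tr}\Sigma_1)^{\frac q2-1}\Big(|\operatorname{tr}\Sigma_0-\operatorname{tr}\Sigma_1|+\|\alpha-\beta\|\Big).
$$

*Proof.* Only the case $q<2$ needs an argument. With $h(t)=\delta/(1+t\sigma)$, we have

$$
N(\delta-h(t))\le2\sum_i|\delta_i|\,t\sigma_i\le2tT\,N(\delta).
$$

For $t\le1/(4T)$, this gives $N(h(t))\ge N(\delta)/2$, while $F_\sigma(t)\ge e^{-1/8}$. Hence $SGW_{p,q}^p\gtrsim T^{-\lambda}N(\delta)^p$.

Conversely, $N(h(t))\le(1+2tT)N(\delta)$. The concavity of $x\mapsto\log(1+tx)$ on $[0,T/(4p)]$ gives $F_\sigma(t)\le(1+tT/(4p))^{-2p}$. Since $\lambda<p$, the resulting integral converges and is $\lesssim T^{-\lambda}N(\delta)^p$. $\square$

### 5.3 Case of nearly degenerate measures

Some assumption is needed in Proposition 5.1. Take $p=2$, $q=1$, $\nu=\mathcal N(0,I_k)$ and $\mu=\mathcal N(0,\operatorname{diag}(I_k,\varepsilon))$, with $0<\varepsilon\le1/2$. Then

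$$
SGW_{2,1}^2(\mu,\nu)=4\varepsilon^2\int_0^\infty(1+2t)^{-k/2}(1+\varepsilon t)^{-5/2}\,dt.
$$

The integral is of order $\varepsilon^{-1/2}$ for $k=1$, of order $\log(1/\varepsilon)$ for $k=2$, and of order $1/k$ for $k\ge3$. By Theorem 5.1, with universal constants,

$$
GW_{2,1}(\mu,\nu)\asymp
\begin{cases}
\varepsilon^{3/4}&\text{if }k=1,\\
\varepsilon\sqrt{\log(1/\varepsilon)}&\text{if }k=2,\\
\varepsilon/\sqrt k&\text{if }k\ge3.
\end{cases}
$$

## 6 Conclusion

We have shown that a single plan, the one matching principal components, solves the Gaussian-restricted problem for all exponents. For $p>1$, it also solves the unrestricted problem up to a factor depending only on $p$ and $q$. This factor cannot be $1$ in general, by [6]. The value produced by our proof is large, and we have not tried to optimize it. Lemmas 3.1 and 3.2 use Gaussian moments of order $p'$, and we do not know whether Theorem 5.1 holds for $p=1$.

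## 7 Appendix: proofs of the lemmas

Isometries do not affect $a$ and $b$. In Sections 7.2 and 7.3 we may therefore assume that $\mu$ and $\nu$ are centered, with diagonal covariances sorted in non-increasing order. Completing the square gives, for $X\sim\mu$, $s>0$ and every $x$,

$$
\mathbb E\,e^{-s\|X-x\|^2}\le F_\alpha(2s). \tag{7.1}
$$

It also shows that $\mu$, reweighted by $e^{-s\|\cdot-x\|^2}$ and normalized, is Gaussian with covariance $\operatorname{diag}(\alpha/(1+2s\alpha))$, whatever the value of $x$.

### 7.1 Proof of Lemma 2.1

All three expressions are symmetric in $(a,b)$ and homogeneous of degree $p-\lambda=pq/2$. We may thus take $a=1>b$. The ratio $(1-b^{q/2})/(1-b)$ lies between $\min(1,q/2)$ and $\max(1,q/2)$, which proves (2.1).

For (2.2), we use

$$
(1-b)\,te^{-t}\le e^{-tb}-e^{-t}\le\min\big(1,(1-b)\,te^{-tb}\big).
$$

These bounds show that the integral is $\gtrsim(1-b)^p$, and that it is $\lesssim(1-b)^p$ when $b\ge1/2$. When $b<1/2$, it is at most $\int_0^\infty t^{\lambda-p-1}\min(1,t)^pdt$, which is finite because $0<\lambda<p$. $\square$

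### 7.2 Proof of Lemma 3.1

Multiplying $X$ and $Y$ by $\sqrt{t/4}$ reduces the statement to $t=4$. We set $\hat\alpha=\alpha/(1+4\alpha)$ and $\hat\beta=\beta/(1+4\beta)$. Both vectors are non-increasing, and $g(4)=\hat\alpha-\hat\beta$.

Let $U_j=(X_j,Y_j)$, for $0\le j\le4$, be independent with law $\pi$. The point $U_0$ will be the center of the window. We define

$$
a_{ij}=\|X_i-X_j\|^2,\qquad s_X=\sum_{j=1}^4a_{0j},\qquad w_X=e^{-s_X},
$$

$$
I_X=\langle X_1-X_2,X_3-X_4\rangle=\tfrac12(a_{14}+a_{23}-a_{13}-a_{24}).
$$

The quantities $b_{ij},s_Y,w_Y,I_Y$ are defined in the same way from the $Y_j$. Finally, let

$$
\omega=w_X+w_Y,\qquad\eta=\max_{i<j}\big|e^{-a_{ij}/8}-e^{-b_{ij}/8}\big|.
$$

**Step 1: a pointwise bound.** Let $(\ell_X,\ell_Y)$ be one of the pairs $(1,1)$, $(a_{12},b_{12})$, $(I_X,I_Y)$, and let $k\in\{1,2\}$. We claim that

$$
|w_X^k\ell_X-w_Y^k\ell_Y|\lesssim\omega^{k-1}\eta. \tag{7.2}
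$$

By symmetry, assume that $s:=s_X\le s_Y$, and put $\Delta=\max_{i<j}|a_{ij}-b_{ij}|$. Every $a_{ij}$ is at most $2s$, so

$$
\eta\ge e^{-s/4}(1-e^{-\Delta/8})\gtrsim e^{-s/4}\min(1,\Delta).
$$

We also have $|\ell_X|\lesssim1+s_X$, $|\ell_Y|\lesssim1+s_Y$, $|\ell_X-\ell_Y|\le2\Delta$ and $|s_X-s_Y|\le4\Delta$.

If $\Delta\ge1$, we bound the two terms on the left of (7.2) separately, using that $(1+s)e^{-ks}$ decreases in $s$. If $\Delta<1$, we write their difference as $(w_X^k-w_Y^k)\ell_X+w_Y^k(\ell_X-\ell_Y)$. In both cases,

$$
|w_X^k\ell_X-w_Y^k\ell_Y|\lesssim(1+s)e^{-ks}\min(1,\Delta)\lesssim(1+s)e^{-3s/4}\,e^{-(k-1)s}\,\eta.
$$

This proves (7.2).

**Step 2: the error term.** Let $M=\max(F_\alpha(2),F_\beta(2))$, and let $\mathbb E_0$ denote the conditional expectation given $U_0$. By (7.1), $\mathbb E_0w_X$ and $\mathbb E_0w_Y$ are at most $M^4$. For each pair $i<j$, we have

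$$
\mathbb E\big[w_X\,|e^{-a_{ij}/8}-e^{-b_{ij}/8}|^p\big]\le M^3H_\pi(1/8).
$$

To see this, drop the factor $e^{-a_{0j}}$ from $w_X$. Then integrate out the three variables other than $U_i,U_j$, leaving $U_0$ for last when $i\ne0$. By (7.1), each integration contributes at most $M$.

The same bound holds for $w_Y$, so $\mathbb E[\omega\eta^p]\le20M^3H_\pi(1/8)$. We set

$$
R=M^{4/p'}\,\mathbb E_0[\omega\eta^p]^{1/p}.
$$

Hölder's and Jensen's inequalities give

$$
\mathbb E_0[\omega\eta]\lesssim R,\qquad\mathbb ER\lesssim M^{4-1/p}H_\pi(1/8)^{1/p}. \tag{7.3}
$$

**Step 3: masses and traces.** Fix $U_0$, and let $\kappa_X=\mathbb E_0e^{-2a_{01}}$ and $\kappa_Y=\mathbb E_0e^{-2b_{01}}$. Under the probability with density $w_X^2/\kappa_X^4$, the vectors $X_1,\dots,X_4$ are i.i.d. Gaussian with covariance $\operatorname{diag}(\hat\alpha)$. Thus

$$
\mathbb E_0w_X^2=\kappa_X^4,\qquad\mathbb E_0[w_X^2a_{12}]=2\kappa_X^4\sum_i\hat\alpha_i,
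$$

and likewise for $Y$. By (7.2) with $k=2$, and (7.3),

$$
|\kappa_X^4-\kappa_Y^4|+\Big|\kappa_X^4\sum_i\hat\alpha_i-\kappa_Y^4\sum_i\hat\beta_i\Big|\lesssim R. \tag{7.4}
$$

**Step 4: individual eigenvalues.** Keep $U_0$ fixed. For the indices $i$ with $\alpha_i>0$, set

$$
\xi_i=\frac{(X_1-X_2)_i}{\sqrt{2\hat\alpha_i}},\qquad\xi_i'=\frac{(X_3-X_4)_i}{\sqrt{2\hat\alpha_i}},\qquad\phi_i(U_1,U_2)=\kappa_X^{-1}e^{-a_{01}-a_{02}}\,\xi_i.
$$

The functions $\phi_i$ are orthonormal in $L^2(\pi\otimes\pi)$, and

$$
w_XI_X=2\kappa_X^2\sum_i\hat\alpha_i\,\phi_i(U_1,U_2)\,\phi_i(U_3,U_4).
$$

So $w_XI_X$ is the kernel of a positive operator on $L^2(\pi\otimes\pi)$, whose eigenvalues are $2\kappa_X^2\hat\alpha_i$, completed by zeros. Likewise, $w_YI_Y$ is the kernel of a positive operator on the same space, with eigenvalues $2\kappa_Y^2\hat\beta_i$.

Let $C_X$ and $C_Y$ be the matrices of the compressions of these two operators to the span of the $\phi_i$. The eigenvalues of $C_X$ are the $2\kappa_X^2\hat\alpha_i$. By Courant-Fischer, the $i$-th eigenvalue of $C_Y$ is at most $2\kappa_Y^2\hat\beta_i$. The Hoffman-Wielandt inequality [5] bounds the Euclidean distance between the ordered spectra of two symmetric matrices by their Frobenius distance. Therefore

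$$
2\,\big\|(\kappa_X^2\hat\alpha-\kappa_Y^2\hat\beta)_+\big\|\le\|C_X-C_Y\|_{\mathcal F},
$$

where the indices with $\alpha_i=0$ contribute nothing to the left-hand side.

Let $\Theta$ be a matrix with $\|\Theta\|_{\mathcal F}=1$. By (7.2) with $k=1$, and Hölder's inequality,

$$
\begin{aligned}
\kappa_X^2\operatorname{tr}\big(\Theta^T(C_X-C_Y)\big)&=\mathbb E_0\big[(w_XI_X-w_YI_Y)\,w_X\,\xi^T\Theta\xi'\big]\\
&\lesssim\mathbb E_0[w_X\eta^p]^{1/p}\;\mathbb E_0\big[w_X|\xi^T\Theta\xi'|^{p'}\big]^{1/p'}.
\end{aligned}
$$

Under the probability with density $w_X/\mathbb E_0w_X$, all the $\xi_i$ and $\xi_i'$ are independent centered Gaussian variables, with variances $(1+4\alpha_i)/(1+2\alpha_i)\le2$. Under this probability, $\xi^T\Theta\xi'$ has $L^2$ norm at most $2$, hence $L^{p'}$ norm $\lesssim1$ by Lemma 2.2. Since $\mathbb E_0w_X\le M^4$, the right-hand side above is $\lesssim R$.

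Taking the supremum over $\Theta$, and then exchanging the roles of $X$ and $Y$, we get

$$
\big\|(\kappa_X^4\hat\alpha-\kappa_X^2\kappa_Y^2\hat\beta)_+\big\|+\big\|(\kappa_Y^4\hat\beta-\kappa_X^2\kappa_Y^2\hat\alpha)_+\big\|\lesssim R. \tag{7.5}
$$

**Step 5: averaging over the center.** Let $\kappa=\max(\kappa_X,\kappa_Y)$. Each of $\kappa_X^4$, $\kappa_Y^4$ and $\kappa_X^2\kappa_Y^2$ differs from $\kappa^4$ by at most $|\kappa_X^4-\kappa_Y^4|$. Also $\sum_i(\hat\alpha_i+\hat\beta_i)\le r(4)$. So (7.4) and (7.5) give

$$
\kappa^4\,N(\hat\alpha-\hat\beta)\lesssim(1+r(4))\,R.
$$

By symmetry, assume that $M=F_\alpha(2)$. Jensen's inequality gives $\mathbb E\kappa^4\ge(\mathbb E\kappa_X)^4=F_\alpha(8)^4$. We take expectations, use (7.3), and raise to the power $p$:

$$
F_\alpha(8)^{4p}\,N(\hat\alpha-\hat\beta)^p\lesssim(1+r(4))^p\,F_\alpha(2)^{4p-1}H_\pi(1/8).
$$

The function $u\mapsto\log F_\alpha(e^u)$ is concave, and $8^{4p}=2^{4p-1}\cdot2K$. Hence

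$$
F_\alpha(8)^{4p}\ge F_\alpha(2)^{4p-1}F_\alpha(2K)\ge F_\alpha(2)^{4p-1}F_\sigma(2K).
$$

We obtain $F_\sigma(2K)\,N(g(4))^p\lesssim(1+r(4))^pH_\pi(1/8)$. By (3.1) with $s=2K$, this implies $F_\sigma(4K)\,N(g(4))^p\lesssim H_\pi(1/8)$, which is the claim for $t=4$. $\square$

### 7.3 Proof of Lemma 3.2

We split $D=a-b$ into terms which are conditionally constant or conditionally Gaussian. First,

$$
D=\theta(U)+\theta(U')-2D_0,\qquad\theta(U)=\|X\|^2-\|Y\|^2,\qquad D_0=\langle X,X'\rangle-\langle Y,Y'\rangle.
$$

Since $\mathbb E[D\mid U]=\theta(U)+\frac12\mathbb ED$, we have $\|\theta\|_p\le\frac32\|D\|_p$, and hence $\|D_0\|_p\le2\|D\|_p$.

Let $Q$ be the orthogonal projection of $L^2(\pi)$ onto the linear functions of $x$. Its range consists of Gaussian variables. For $\varphi\in L^2(\pi)\cap L^p(\pi)$,

$$
\|Q\varphi\|_2^2=\mathbb E[\varphi\,Q\varphi]\le\|\varphi\|_p\|Q\varphi\|_{p'}\lesssim\|\varphi\|_p\|Q\varphi\|_2,
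$$

so $\|Q\varphi\|_p\lesssim\|Q\varphi\|_2\lesssim\|\varphi\|_p$.

Let $D_1$ be obtained by applying $Q$ to $D_0$ in the variable $U'$, and let $D_2=D_0-D_1$. Then $\|D_1\|_p+\|D_2\|_p\lesssim\|D\|_p$. Given $U$, the variable $D_1$ is linear in $X'$, hence Gaussian. Since $Q$ leaves $\langle X,X'\rangle$ unchanged, we have $D_2=-\langle Y,\,Y'-QY'\rangle$, where $Q$ acts on each coordinate of $Y'$. Given $U'$, the variable $D_2$ is linear in $Y$, hence Gaussian.

Let $E=\{a+b\le\varepsilon T\}$ with $\varepsilon\le1$, and assume by symmetry that $\sum_i\alpha_i\ge T/2$. By (7.1),

$$
\mathbb P(E\mid U)\le e\,\mathbb E\big[e^{-a/(\varepsilon T)}\mid U\big]\le e\,F_\alpha\Big(\frac2{\varepsilon T}\Big)\le e\sqrt\varepsilon.
$$

The same bound holds given $U'$. Conditional Cauchy-Schwarz and Lemma 2.2 now give $\mathbb E[|V|^p\mathbf 1_E]\lesssim\varepsilon^{1/4}\,\mathbb E|V|^p$ for each $V\in\{\theta(U),\theta(U'),D_1,D_2\}$. Summing the four terms,

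$$
\mathbb E[|D|^p\mathbf 1_E]\le C\varepsilon^{1/4}\,\mathbb E|D|^p,
$$

where $C$ depends only on $p$. It suffices to choose $\varepsilon$ with $C\varepsilon^{1/4}\le1/2$. $\square$

### 7.4 Proof of Lemma 4.1

Let $\chi(x)=1/(1+e^{-x})$. For $k>0$, set $\varphi(x)=\chi(k(x-s)-\sqrt k)$ and $\psi(x)=\chi(k(x-t)-\sqrt k)$. As $k\to\infty$, these functions converge pointwise to $\mathbf 1_{x>s}$ and $\mathbf 1_{x>t}$. It is thus enough to prove the corresponding inequality for

$$
\Phi(B)=\mathbb E\big[\varphi(Z^TAZ)\,\psi(Z^TBZ)\big].
$$

By continuity, we may assume that $A$ and $B$ are positive definite. We may also assume that $B$ maximizes $\Phi$ on the compact set of symmetric matrices with spectrum $\beta$.

**Step 1: $A$ and $B$ commute.** Omitting the arguments of $\varphi$ and $\psi$, define the symmetric matrices

$$
V=\mathbb E[\varphi\psi'\,ZZ^T],\qquad W=\mathbb E[\varphi'\psi'\,ZZ^T],\qquad\widetilde W=\mathbb E[\varphi\psi''\,ZZ^T].
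$$

For every antisymmetric $\Omega$, the derivative of $\Phi(e^{\tau\Omega}Be^{-\tau\Omega})$ at $\tau=0$ vanishes. It equals $\operatorname{tr}(\Omega(BV-VB))$, so $VB=BV$.

Gaussian integration by parts, followed by transposition, gives

$$
V=cI+2AW+2B\widetilde W=cI+2WA+2\widetilde WB,\qquad c=\mathbb E[\varphi\psi'].
$$

Using the first expression in $VB$ and the second in $BV$, we get $AWB=BWA$. The matrix $C=A^{-1}B$ therefore satisfies

$$
CW=WC^T,\qquad AC=C^TA,\qquad BC=C^TB. \tag{7.6}
$$

It is diagonalizable over $\mathbb R$, being similar to $A^{-1/2}BA^{-1/2}$. Let $S$ act as $-1$ on one eigenspace of $C$ and as $1$ on the others. Then $S^2=I$, and $S$ is a polynomial in $C$, so it also satisfies (7.6). Hence

$$
SWS^T=W,\qquad S^TAS=A,\qquad S^TBS=B.
$$

In particular, the positive function $w(z)=\varphi'(z^TAz)\,\psi'(z^TBz)$ is invariant under $S$. Taking the trace of $SWS^T=W$ gives

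$$
\int w(z)\big(\|Sz\|^2-\|z\|^2\big)e^{-\|z\|^2/2}\,dz=0.
$$

We substitute $Sz$ for $z$, which preserves Lebesgue measure, and add the two identities:

$$
\int w(z)\big(\|Sz\|^2-\|z\|^2\big)\big(e^{-\|z\|^2/2}-e^{-\|Sz\|^2/2}\big)\,dz=0.
$$

The integrand is continuous and non-negative, so $\|Sz\|=\|z\|$ for all $z$. Thus $S$ is an orthogonal involution, and is symmetric. All the spectral projections $(I-S)/2$ of $C$ are then symmetric, and so is $C=A^{-1}B$. This means that $AB=BA$.

**Step 2: sorting the axes.** After a rotation, $A=\operatorname{diag}(\alpha)$ and $B$ is diagonal. Suppose that $B_{ii}<B_{jj}$ for some $i<j$. Let $\tilde B$ and $\tilde Z$ be obtained from $B$ and $Z$ by exchanging the indices $i$ and $j$. Then

$$
\Phi(B)-\Phi(\tilde B)=\tfrac12\,\mathbb E\Big[\big(\varphi(Z^TAZ)-\varphi(\tilde Z^TA\tilde Z)\big)\big(\psi(Z^TBZ)-\psi(\tilde Z^TB\tilde Z)\big)\Big].
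$$

The two factors have the signs of $(\alpha_i-\alpha_j)(Z_i^2-Z_j^2)$ and $(B_{ii}-B_{jj})(Z_i^2-Z_j^2)$, so their product is non-positive. Hence $\Phi(\tilde B)\ge\Phi(B)$. Finitely many such exchanges lead to $\operatorname{diag}(\beta)$, which is therefore a maximizer. $\square$

## References

[1] S. Arya, A. Auddy, R. A. Clark, S. Lim, F. Mémoli and D. Packer. The Gromov-Wasserstein distance between spheres. arXiv:2306.10586, 2023.

[2] S. Dandapanthula, A. Podkopaev, S. P. Kasiviswanathan, A. Ramdas and Z. Goldfeld. Optimal transportation and alignment between Gaussian measures. arXiv:2512.03579, 2025.

[3] J. Delon, A. Desolneux and A. Salmona. Gromov-Wasserstein distances between Gaussian distributions. *Journal of Applied Probability*, 59(4), 2022. arXiv:2104.07970.

[4] D. C. Dowson and B. V. Landau. The Fréchet distance between multivariate normal distributions. *Journal of Multivariate Analysis*, 12(3):450–455, 1982.

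[5] A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20:37–39, 1953.

[6] Q. Huang, L. Sun and J. Yang. Monge maps for the Gromov-Wasserstein problem with a focus on elliptical marginals. arXiv:2612.32627, 2026.

[7] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[8] K. Le, D. Le, H. Nguyen, D. Do, T. Pham and N. Ho. Entropic Gromov-Wasserstein between Gaussian distributions. arXiv:2108.10961, 2021.

[9] F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 11:417–487, 2011.

[10] G. Schechtman, Th. Schlumprecht and J. Zinn. On the Gaussian measure of the intersection. *Annals of Probability*, 26(1):346–357, 1998. See the proof of Theorem 9 in arXiv:math/9607210.

[11] K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. arXiv:1208.0434, 2012.

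[12] C. M. Theobald. An inequality for the trace of the product of two symmetric matrices. *Mathematical Proceedings of the Cambridge Philosophical Society*, 77:265–267, 1975.

[13] T. Vayer. A contribution to optimal transport on incomparable spaces. PhD thesis, arXiv:2011.04447, 2020.
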